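\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\pin}{\mathsf{in}}
\newcommand{\pout}{\mathsf{out}}

\begin{document}
\begin{frontmatter}

\title{The Limits of State Dominance and Remodeling in Domain-Independent Dynamic Programming for Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In domain-independent dynamic programming (DIDP), a modeler speeds up search by declaring dominance between states.
We determine how much such declarations can achieve in the models of Kuroiwa and Beck for the traveling salesperson problem with time windows (TSPTW) and the capacitated vehicle routing problem (CVRP).
We construct instances with $n$ customers, $O(n)$-bit numbers, and asymmetric travel times obeying the triangle inequality on which their seven solvers expand $\Omega(3^n)$ states.
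On related instances, every valid dominance relation leaves $\Omega(2^{3n/2}/n^{3/2})$ expansions.
A layer-by-layer search attains both bounds up to polynomial factors.
A different model does better: we solve TSPTW with the travel time objective in $2^{n+O(\sqrt n\log n)}$ time, up to a polynomial in the input length, by building the tour out of chronological order.
Base two was recently reached for CVRP by Mai.
We show that it does not survive a second capacity constraint in models that add up travel times along a state transition graph that is independent of them.
In the worst case, such a graph has $2^{1.0005n-o(n)}$ edges or more for two capacities, and $2.34^n$ or more for three.
\end{abstract}

\begin{highlights}
\item With binary-encoded numbers, the DIDP models for TSPTW and CVRP need $\Omega(3^n)$ expansions in the worst case.
\item The best dominance relation for these models lowers the base to exactly $2\sqrt2$.
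\item A new model for TSPTW lowers the base to $2$.
\item With two capacity constraints, no cost-oblivious model has a state transition graph of size $2^{n+o(n)}$.
\end{highlights}

\end{frontmatter}

\section{Introduction}

Routing problems ask for a cheapest way to visit a set of customers under side constraints.
Without side constraints, dynamic programming (DP) solves an instance with $n$ customers using $O(n2^n)$ states \cite{Bellman1962,Held1962}.
Time windows and vehicle capacities are usually handled by adding the time or the load to the state and discarding dominated states \cite{Dumas1995,Gromicho2012}.
If the numbers are small, the state count remains $2^n$ times a polynomial.
If they are encoded in binary, the count depends on how much dominance removes.

Kuroiwa and Beck \cite{Kuroiwa2024} made this technique declarative in domain-independent dynamic programming (DIDP).
A user writes a model in their formalism, Dynamic Programming Description Language (DyPDL), and may attach a dominance relation and a dual bound function to it.
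Their running example is the traveling salesperson problem with time windows (TSPTW), where the objective is travel time and waiting is free.
They also model the capacitated vehicle routing problem (CVRP).
They name better models, better redundant information, and better heuristic functions as directions for research.

We ask how far these directions can lead in the worst case.
For the two models, a better dominance relation can lower the base of the exponential from $3$ to $2\sqrt2\approx2.83$ and no further.
A new model for TSPTW lowers it to $2$.
For vehicles with two capacities, base $2$ is impossible for every model in a broad class.

\subsection{Related Work}

Ibaraki \cite{Ibaraki1977} studied when a stronger dominance relation makes branch-and-bound more efficient.
Chv\'atal \cite{Chvatal1980} used large random coefficients to defeat knapsack algorithms that combine bounds with dominance, and Alekhnovich et al.\ \cite{Alekhnovich2011} proved a knapsack lower bound of about $2^{n/2}$ in a general model of backtracking and DP.
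Helmert and R\"oger \cite{Helmert2008} showed that nearly perfect heuristics can leave exponential search.
We borrow the use of random coefficients.
Our task is to make a knapsack-like lower bound multiply the $2^n$ subsets of a routing model, using the same customers for both.
Our matching upper bound for arbitrary dominance is a meet-in-the-middle count, in the spirit of Horowitz and Sahni \cite{Horowitz1974} and of bidirectional labeling \cite{Righini2006}.

For TSPTW, $O(n2^n)$ states suffice when the objective is the makespan, since the earliest arrival is then also the cheapest.
With the travel time objective, labeling algorithms keep a Pareto set of times and costs \cite{Dumas1995}.
Fast subset convolution \cite{Bjorklund2007} gives base $2$ for many partitioning problems, but its running time is pseudo-polynomial in the costs.
The closest work is by Mai \cite{Mai2026}, who solved CVRP with interchangeable vehicles and one capacity constraint in $2^n$ time, up to a polynomial in the binary input length.
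Section~\ref{sec:rounding} rederives that bound as a warm-up, and we claim no novelty for it.
Rounding at a precision determined by unused capacity was used for bin packing by Nederlof et al.\ \cite{Nederlof2020}.
TSPTW has no interchangeable routes, and its resource consumption depends on the visiting order.
We know of no earlier DP for it with base $2$ and polynomial dependence on the input length.

Jerrum and Snir \cite{Jerrum1982} showed that base $2$ is optimal for $(\min,+)$ circuits for the traveling salesperson problem.
Our lower bounds for several capacities start from their idea of exchanging partial solutions.
To exceed base $2$, we combine it with a hashing argument and a theorem of Raz and Spieker \cite{Raz1995}.

\subsection{Contributions}

Throughout, numbers are encoded in binary, and $O^*$ hides a polynomial in the input length.
\begin{itemize}
\item With the TSPTW and CVRP models of \cite{Kuroiwa2024}, each of the seven solvers expands $\Omega(3^n)$ states on some instances (Theorem~\ref{thm:three}).
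With any other valid dominance relation, even one chosen for the instance, $\Omega(2^{3n/2}/n^{3/2})$ expansions remain (Theorem~\ref{thm:any}).
The instances are asymmetric and obey the triangle inequality.
For every fixed $\varepsilon>0$, the bounds hold even if the dual bound function returns a $1-\varepsilon$ fraction of the true remaining cost.
Both bases are tight (Theorem~\ref{thm:tight}).
\item We give a DyPDL model for TSPTW that complete anytime beam search solves in $O^*(2^{n+O(\sqrt n\log n)})$ time (Theorem~\ref{thm:tsptw}).
\item We consider models that add up travel times along a state transition graph that does not depend on them, choosing arcs in any order.
Such a graph needs only $O^*(2^n)$ edges for one capacity.
In the worst case, it needs $2^{1.0005n-o(n)}$ edges for two capacities and $2.34^n$ for three (Theorems~\ref{thm:cap3} and~\ref{thm:cap2}).
These two bounds concern the size of the graph, not the part of it that a search with pruning visits.
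\end{itemize}
All results are unconditional, and none is a lower bound for algorithms in general.

\subsection{Overview}

Section~\ref{sec:background} describes the models and solvers.
Section~\ref{sec:dominance} proves the bounds on state dominance.
Section~\ref{sec:model} develops the new model for TSPTW, and Section~\ref{sec:oblivious} treats several capacities.
Section~\ref{sec:conclusion} lists open questions.

\section{Routing Models and Heuristic Search} \label{sec:background}

A DyPDL model has a target state $S^0$, transitions with preconditions and weights, and base states with base costs.
An \emph{$S$-solution} is a path from a state $S$ to a base state.
In this paper, its cost is the sum of its weights and the base cost.
Let $V(S)$ be the least such cost, or $\infty$ if there is no $S$-solution, and let $\gamma^*=V(S^0)$.

A \emph{dual bound function} $\eta$ satisfies $\eta\le V$ on reachable states.
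A \emph{dominance relation} $\preceq_a$, called an approximate dominance relation in \cite{Kuroiwa2024}, is a preorder with the following property.
If $S$ and $S'$ are reachable and $S\preceq_a S'$, then every $S$-solution is matched by an $S'$-solution that is neither costlier nor longer.
In particular, $V(S')\le V(S)$.
\emph{Resource dominance} is the relation where $S'$ is at least as good as $S$ in each designated resource variable and equal to it in all other variables.

\subsection{Models}

The locations are a depot $0$ and the customers.
The travel times $c_{ij}$ and all other data are nonnegative integers.
In both models of \cite{Kuroiwa2024}, $U$ is the set of unvisited customers and $i$ is the current location.
A state with $U=\emptyset$ is a base state of cost $c_{i0}$.

In TSPTW, one vehicle starts at time $0$ and must visit each customer $j$ during $[a_j,b_j]$, waiting if it is early.
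A state is $(U,i,t)$.
If $j\in U$ and $t+c_{ij}\le b_j$, a transition of weight $c_{ij}$ leads to $(U\setminus\{j\},j,\max\{t+c_{ij},a_j\})$.

In CVRP, at most $m$ vehicles of capacity $q$ serve demands $d_j\le q$.
We may assume that $m$ is at most the number of customers.
A state is $(U,i,l,k)$, where $l$ is the load of the current vehicle and $k$ is its number, initially $0$ and $1$.
For $j\in U$, a transition of weight $c_{ij}$ leads to $(U\setminus\{j\},j,l+d_j,k)$ if $l+d_j\le q$.
A transition of weight $c_{i0}+c_{0j}$ leads to $(U\setminus\{j\},j,d_j,k+1)$ if $k<m$.

The resource variables are $t$, $l$, and $k$, with smaller values preferred.
Neither model has forced transitions.
Both have state constraints, which exclude only states without solutions, and both use
\[
\eta_0(S)=\max\Big\{\sum_{j\in U\cup\{0\}}\min_{u\ne j}c_{uj},\ \sum_{j\in U\cup\{i\}}\min_{v\ne j}c_{jv}\Big\}.
\]

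\subsection{Solvers}

A \emph{label} is a pair $(S,g)$, where $g$ is the weight of a path from $S^0$ to $S$.

\begin{definition} \label{def:search}
An \emph{exhaustive search} starts from the label $(S^0,0)$, expands a stored label by generating all its successors, and stops only when every stored label has been expanded.
It rejects or deletes a label $(S,g)$ only if
\begin{enumerate}
\item $S$ violates a state constraint,
\item $g+\eta(S)$ is at least the cost of some solution, or
\item it stores another label $(S',g')$ with $S\preceq_a S'$ and $g'\le g$.
\end{enumerate}
\end{definition}

On the two models, every instantiation of Algorithm~1 of \cite{Kuroiwa2024} is an exhaustive search.
This covers six of the seven solvers.
The seventh, complete anytime beam search (CABS), repeats beam search with doubling width until a run drops no state for lack of width and leaves no state unexpanded.
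That last run is an exhaustive search.

\begin{lemma} \label{lem:forced}
Let $(S_0,g_0),\dots,(S_r,g_r)$ be the labels along a proper prefix of a solution.
Suppose that, for each $h$, we have $g_h+\eta(S_h)<\gamma^*$, and every label $(S',g')$ with $S_h\preceq_a S'$ and $g'\le g_h$ has $S'=S_h$.
Then every exhaustive search expands $S_r$.
\end{lemma}

\begin{proof}
Suppose that a label $(S_h,g)$ with $g\le g_h$ is generated, as is the case for $h=0$.
The first two reasons in Definition~\ref{def:search} do not apply to it, and the third leaves another label of the same kind.
Thus such a label is stored at termination, and it has been expanded.
If $h<r$, the expansion generated a label of $S_{h+1}$ with weight at most $g_{h+1}$.
The lemma follows by induction.
\end{proof}

\section{The Limits of State Dominance} \label{sec:dominance}

Intuitively, dominance fails when the same customers can be served in many ways and the cheaper ways use more of the resource.
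We place the customers on a line and give a discount for reaching a customer from above.
A cheap solution can move downward only in the part of the tour where the resource is scarce.

\subsection{Instances}

Fix $0<\varepsilon\le1$.
There are $n+5$ customers: the \emph{items} $I=\{1,\dots,n\}$ and five \emph{special} customers, namely $y_1,y_2$ and the \emph{gates} $z_1,z_2,z_3$.
Let $R=16^{n+7}$.
Each of the $n+6$ locations $v$ has a \emph{size} $p_v\in\{2R+1,\dots,3R\}$, and $p(B)$ denotes the total size of a set $B$.

We require the sizes to be \emph{generic}: $\sum_v\kappa_vp_v\ne0$ for every nonzero integer vector $\kappa$ with entries in $[-5,5]$.
Independent uniform sizes fail to be generic with probability at most $11^{n+6}/R<1/4$.
We name the special customers so that $z_3$ has the largest size among them.

Let $L=n+1$.
Each location is entered at one position of the line and left at a possibly different one:
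\begin{center}
\begin{tabular}{lccccc}
\toprule
 & item $j$ & gates & depot & $y_1,y_2$ in TSPTW & $y_1,y_2$ in CVRP\\
\midrule
$\pin$ & $j$ & $0$ & $L$ & $L$ & $L$\\
$\pout$ & $j$ & $L$ & $0$ & $0$ & $L$\\
\bottomrule
\end{tabular}
\end{center}
An arc $(u,v)$ has \emph{size} $p_u+p_v$ and \emph{ascent} $\max\{0,\pin(v)-\pout(u)\}$.
Its \emph{discount} is $p_v$ if $v$ is an item and $\pout(u)>\pin(v)$, and $0$ otherwise.
With $M=p(I)+1$, $W=(n+8)LM$, and $\Lambda=\lceil5W/\varepsilon\rceil$, we define
\[
c_{uv}=\Lambda\cdot\text{size}+M\cdot\text{ascent}-\text{discount}.
\]

We extend the three quantities additively to parts of solutions.
Such a part has at most $n+8$ arcs, so its travel time is within $W$ of $\Lambda$ times its size, and its discount is less than $M$.
Therefore, \emph{travel times are compared lexicographically}: first by smaller size, then by smaller ascent, and then by larger discount.
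All $c_{uv}$ with $u\ne v$ lie in $[4R\Lambda,7R\Lambda]$, so the triangle inequality holds.

The constraints depend on an integer threshold $T$ with $0\le T<4nR$.
\begin{itemize}
\item In TSPTW, let $T_1=7(n+6)R\Lambda$ and $T_2=T_1+\Lambda\,(p_{y_1}+p_{y_2}+2p(\{z_1,z_2,z_3\})+2T+1)$.
The windows are $[T_1,T_1]$ for $y_1$, $[T_2,T_2]$ for $y_2$, $[T_1,T_2]$ for the gates, and $[0,T_1+T_2]$ for the items.
\item In CVRP, let $m=3$ and $q=3M+T$.
The demands are $p_j$ for item $j$, $M$ for each gate, and $q-p(I)$ for each of $y_1$ and $y_2$.
\end{itemize}
All numbers have $O(n+\log(1/\varepsilon))$ bits.

\begin{lemma} \label{lem:parts}
In both problems, every solution consists of a \emph{gate part}, which contains all gates, and two \emph{plain parts}, one with $y_1$ and one with $y_2$.
The items can be distributed and ordered in these parts arbitrarily, subject only to $p(B)\le T$ for the set $B$ of items in the gate part.
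All solutions have the same size.
A plain part has ascent at least $L$, and it has no discount if its ascent equals $L$.
\end{lemma}

\begin{proof}
In TSPTW, the windows force the gates to lie between $y_1$ and $y_2$, and we cut the tour at these two customers.
Since $T_1$ is at least the travel time of any tour, the first and last parts impose no restriction.
The vehicle does not wait strictly between $y_1$ and $y_2$, and $W<\Lambda$, so it reaches $y_2$ in time iff $p(B)\le T$.

In CVRP, $y_1$ and $y_2$ cannot share a vehicle with each other or with a gate, and the parts are the three routes.
The plain routes have room for all items, and the gate route has room $T$.

In either problem, the number of arcs incident to a location is the same in all solutions, so the size is too.
A plain part starts at position $0$ and ends at position $L$, and its interior locations have $\pin=\pout$.
Its ascent is therefore at least $L$, with equality only if it never descends.
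\end{proof}

\begin{definition} \label{def:canonical}
Let $(A,B_1,B_2,C)$ be a partition of $I$, with empty sets allowed, such that $p(B_1\cup B_2)\le T$.
Its \emph{canonical solution} first visits $A$ in increasing order and then $y_1$.
Its gate part visits $z_1$, $B_1$ in decreasing order, $z_2$, $B_2$ in decreasing order, and $z_3$.
Its last part visits $C$ in increasing order, after $y_2$ in TSPTW and before $y_2$ in CVRP.
The labels along this solution, up to and including the one at $z_2$, are its \emph{canonical labels}.
\end{definition}

Each plain part of a canonical solution has ascent $L$.
Its gate part has ascent $0$, and every item in that part is discounted.
We first show that dual bounds do not prune canonical labels.

\begin{lemma} \label{lem:bound}
If $\eta\le\max\{\eta_0,(1-\varepsilon)V\}$, then every canonical label $(S,g)$ satisfies $g+\eta(S)<\gamma^*$.
\end{lemma}

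\begin{proof}
All solutions have the same size, so $g+V(S)\le\gamma^*+2W$.
It suffices to show $V(S)-\eta(S)>2W$.
Since $V(S)\ge\Lambda$, we have $\varepsilon V(S)\ge5W$.

For $\eta_0$, take an optimal $S$-solution, which contains arcs $(u,z_3)$ and $(z_3,v)$.
Each of these costs at least $\Lambda-2W\ge3W$ more than an arc in which $z_3$ is replaced by another special customer.
In the first sum of $\eta_0$, charge each term to an arc of the $S$-solution entering that location, using $(z_3,v)$ for $v$.
This bounds the sum by $V(S)-3W$.
In the second sum, charge each term to a leaving arc, using $(u,z_3)$ for $u$ if $u$ has a term.
If $u$ has no term, this arc is not charged at all.
In both cases, the sum is at most $V(S)-3W$.
\end{proof}

Next, we describe all labels that could dominate a canonical label.

\begin{lemma} \label{lem:rigid}
Let $(S,g)$ be a canonical label, and let a path of weight $g'\le g$ end in a state $S'\ne S$ with $V(S')\le V(S)$.
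Then this path and the canonical path visit the same customers and end at the same location.
Each consists of the plain part with $y_1$ followed by a beginning of the gate part.
If $Y'$ and $Y$ are the respective sets of items in these beginnings, then $p(Y')>p(Y)$, and $S'$ has a strictly larger $t$ or $l$ than $S$.
\end{lemma}

\begin{proof}
Since $V(S')<\infty$, the path extends to a solution.
Its size is at most that of the canonical path, and the size of an optimal $S'$-solution is at most that of an optimal $S$-solution.
All solutions have the same size, so both comparisons are equalities.
The size of a path is $\sum_v\kappa_vp_v$, where $\kappa_v\le5$ counts its arcs incident to $v$.
By genericity, the two paths have the same counts.
Hence they have the same $U$, the same $i$, and, in CVRP, the same $k$.

Suppose that $z_1$ is unvisited.
In CVRP, $k=1$, so $U$ determines $l$.
In TSPTW with $i=y_1$, both times equal $T_1$.
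In the remaining TSPTW case, only items have been visited, and the time equals the weight.
The canonical path has the least possible ascent, and any path with that ascent has no discount, so $g'=g$.
Each case gives $S'=S$, a contradiction.

Thus $y_1$ and $z_1$ are visited, while $z_3$ and $y_2$ are not, and $k=2$ in CVRP.
By Lemma~\ref{lem:parts}, both paths have the stated form.
The canonical path has ascent $L$, so the other one has ascent exactly $L$, all in its plain part.
Hence it has no discount in the plain part, and it enters every item of $Y'$ from above.
Its discount is $p(Y')$, and $g'\le g$ gives $p(Y')\ge p(Y)$.

For fixed $U$ and $i$, the load is a constant plus $p(Y')$, and the time is a constant plus $(2\Lambda-1)p(Y')$.
The same formulas hold for $S$ with $Y$.
Since $S'\ne S$, the inequality is strict.
\end{proof}

\subsection{Resource Dominance}

\begin{theorem} \label{thm:three}
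For every $n\ge1$ and $0<\varepsilon\le1$, there are TSPTW and CVRP instances with $n+5$ customers, $O(n+\log(1/\varepsilon))$-bit numbers, and travel times obeying the triangle inequality, with the following property.
Every exhaustive search with resource dominance and $\eta\le\max\{\eta_0,(1-\varepsilon)V\}$ expands at least $3^n$ states.
\end{theorem}

\begin{proof}
Take any generic sizes and $T=p(I)$, so that every partition has a canonical solution.
Under resource dominance, a dominating state cannot have a larger $t$ or $l$.
By Lemmas~\ref{lem:bound} and~\ref{lem:rigid}, Lemma~\ref{lem:forced} applies to the canonical labels of every partition.
The state at $z_2$ determines $A\cup B_1$ through $U$, and it determines $p(B_1)$ through $t$ or $l$.
By genericity, it determines $B_1$.
The $3^n$ pairs of disjoint sets $(A,B_1)$ therefore give distinct expanded states.
\end{proof}

\subsection{Arbitrary Dominance Relations}

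A stronger relation could recognize that the extra resource consumption in Theorem~\ref{thm:three} is harmless.
We now choose $T$ so that, for many states, any extra consumption rules out the best continuation.

\begin{theorem} \label{thm:any}
For every even $n\ge2$ and $0<\varepsilon\le1$, there are TSPTW and CVRP instances with $n+5$ customers, $O(n+\log(1/\varepsilon))$-bit numbers, and travel times obeying the triangle inequality, with the following property.
Every exhaustive search with any dominance relation and $\eta\le\max\{\eta_0,(1-\varepsilon)V\}$ expands at least
\[
\binom{n}{n/2}\frac{2^{n/2}}{128n}=\Omega\big(2^{3n/2}/n^{3/2}\big)
\]
states.
\end{theorem}

\begin{proof}
Let $\Delta=R/2^{n/2+4}$.
For $X,B\subseteq I$ with $|X|=n/2$, call $(X,B)$ \emph{isolated} if
\begin{enumerate}
\item $p(B)\le T<p(B)+\Delta$, and
\item $|p(B')-p(B)|\ge\Delta$ for every $B'\ne B$ that differs from $B$ only inside $X$ or only outside $X$.
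\end{enumerate}
Choose the sizes and $T$ independently and uniformly from their ranges.
For each $B'$, the inequality in the second condition fails with probability at most $2\Delta/R$.
There are fewer than $2\cdot2^{n/2}$ such sets, so the condition fails with probability at most $1/4$.
Given the sizes, the first condition holds with probability $\Delta/(4nR)$.
Thus, with probability at least $2^{-n/2}/(128n)$, the sizes are generic and $(X,B)$ is isolated.
By averaging, some generic sizes and some $T$ give at least $\binom n{n/2}2^{n/2}/(128n)$ isolated pairs.
We fix them.

For an isolated pair, consider the canonical solution with $A=X\setminus B$, $B_1=X\cap B$, and $B_2=B\setminus X$.
Its state at $z_2$ determines $X$ and $X\cap B$.
Two isolated pairs with the same $X$ and $X\cap B$ are equal, since their sets $B$ differ only outside $X$ and their sizes differ by less than $\Delta$.
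It remains to show that each of these states is expanded.

Let $(S,g)$ be a canonical label of this solution.
Suppose that a label $(S',g')$ has $S'\ne S$, $g'\le g$, and $V(S')\le V(S)$.
Take $Y$ and $Y'$ from Lemma~\ref{lem:rigid}, both subsets of $X$, and let $D=B\setminus Y$, a set of unvisited items.
The canonical continuation of $S$ has ascent $L$ and discount $p(D)$.
An optimal $S'$-solution has the same size and no greater cost, and it contains a whole plain part.
Hence its ascent is $L$, and it earns a discount of at least $p(D)$, all in the gate part.
Feasibility then gives $p(Y')+p(D)\le T$.
The set $B'=Y'\cup D$ differs from $B$ only inside $X$, and
\[
p(B)<p(B')\le T<p(B)+\Delta,
\]
which contradicts isolation.
Thus no such label exists, and Lemmas~\ref{lem:forced} and~\ref{lem:bound} complete the proof.
\end{proof}

\subsection{Tightness}

A \emph{layered search} generates all labels with a given $|U|$, deletes dominated labels one at a time until none remains, and then expands the rest.
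It uses neither bounds nor state constraints.

\begin{theorem} \label{thm:tight}
On every TSPTW or CVRP instance with $n$ customers, layered search with resource dominance expands $O(n^23^n)$ labels.
There is also a dominance relation with which it expands $O(n^22^{3n/2})$ labels.
\end{theorem}

\begin{proof}
Call a label \emph{minimal} if no other label is at least as good in both resource dominance and weight.
Transitions preserve this order, so layered search with resource dominance keeps exactly the minimal labels.
We claim that each pair $(U,i)$ has $O(n2^{n-|U|})$ minimal labels and $O(n2^{|U|})$ distinct values of $V$.

In CVRP, there are at most $n$ values of $k$.
The load is the demand of a subset of the visited customers.
Moreover, $V$ depends on the load only through which subsets of $U$ still fit in the vehicle.
Both claims follow.

In TSPTW, take a path with a minimal label $((U,i,t),g)$.
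Let $(U',j,a_j)$ be its last state whose time is the opening of the current window, where $a_0=0$.
There is no waiting afterward, so $g-t=g'-a_j$, where $g'$ is the weight up to that state.
By minimality, $g'$ is the least weight of any path to that state.
Thus $(U',j)$ determines $g-t$.
Two labels with the same $U$, $i$, and $g-t$ are comparable, so the first claim follows.

For the second claim, let $U\ne\emptyset$ and regard $V(U,i,t)$ as a nondecreasing step function of a real $t$.
For each finite value, take the largest $t$ attaining it and an optimal continuation from there.
This continuation cannot start later, so it has a customer $j$ such that $t$ plus the travel time to $j$ equals $b_j$.
Hence $t+V(U,i,t)=b_j+V(U',j,b_j)$ for some $U'\subseteq U$.
The left side is strictly increasing in $t$, so different values give different pairs $(U',j)$.

Summing the first claim over $(U,i)$ gives $O(n^23^n)$.
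For the second bound, use resource dominance when $|U|>n/2$, and otherwise compare states with the same $(U,i)$ by $V$.
This is a dominance relation because all solutions from such states have $|U|$ transitions.
Each $(U,i)$ then keeps $O(n2^{n/2})$ labels.
\end{proof}

The second relation may be expensive to evaluate.
Its role is to show that the base in Theorem~\ref{thm:any} cannot be raised.

\section{A DyPDL Model for TSPTW with Base Two} \label{sec:model}

By Theorem~\ref{thm:any}, changing the dominance relation cannot give a base below $2\sqrt2$.
We instead change the order in which a solution is built.

\subsection{Rounding Accumulated Slack} \label{sec:rounding}

For an integer $H\ge2$, let
\[
\Gamma_H=\{0\}\cup\big\{\lfloor(1+1/n)^e\rfloor : e\in\mathbb Z_{\ge0},\ (1+1/n)^e\le2H\big\}.
\]
This set has $O(n\log H)$ elements.

\begin{lemma} \label{lem:round}
Let $0\le s_1\le\dots\le s_h$ be integers with $h\le n$, and suppose that $P=s_1+\dots+s_{h-1}\le H$.
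Then the least $\theta\in\Gamma_H$ with $\theta\ge P$ exists and satisfies $\theta-P\le s_h$.
\end{lemma}

\begin{proof}
If $P=0$, then $\theta=0$.
Otherwise, take the least $e$ with $(1+1/n)^e\ge P$.
Since $P$ is an integer, $P\le\lfloor(1+1/n)^e\rfloor\le P+P/n\le P+s_h$.
\end{proof}

\begin{example} \label{ex:cvrp}
We rederive the $O^*(2^n)$ bound of Mai \cite{Mai2026} for CVRP.
When a new vehicle starts, the total unused capacity $P$ of the earlier vehicles is determined by $U$ and $k$.
Round it up to $\theta\in\Gamma_{nq+2}$, and give the new vehicle a dummy load $\theta-P$ that counts against its capacity.
Dummy loads admit no infeasible solution.
By Lemma~\ref{lem:round}, they exclude no solution whose routes are listed by nondecreasing unused capacity.
The load of vehicle $k$ is now $\theta-(k-1)q+\sum_{j\notin U}d_j$.
It has at most $|\Gamma_{nq+2}|$ values for each $(U,i,k)$, so the model has $O^*(2^n)$ states.
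\end{example}

For TSPTW, we need to cut one tour into parts that can be built in any order.
Each part must also tolerate a dummy delay as large as its own slack, although it may contain many deadlines.

\subsection{Decomposition of a Tour}

Let the customers be $1,\dots,n$, and let $H=2+\max_jb_j+\max_jc_{j0}$.
Give the depot the window $[0,0]$, and add a copy $n+1$ of the depot with the window $[H,H]$.
A \emph{schedule} for a tour from $0$ to $n+1$ assigns each location a time in its window, such that consecutive times increase by at least the travel time.
A tour is feasible iff it has a schedule.
Indeed, the earliest visiting times followed by $H$ form a schedule for a feasible tour, and they never exceed the times of any schedule.

\begin{definition}
An \emph{anchor} is a pair $(v,\tau)$ with $\tau\in\{a_v,b_v\}$.
For a path from $u$ to $v$ and anchors $(u,\tau)$ and $(v,\tau')$, the \emph{idle time} $s$ is $\tau'-\tau$ minus the travel time of the path.
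The path is a \emph{piece} between these anchors if $s\ge0$ and, for every $\delta\in[0,s]$, a vehicle that leaves $u$ at time $\tau+\delta$ and never waits reaches each interior customer within its window.
\end{definition}

\begin{example}
Consider anchors $(u,0)$ and $(v,10)$ and a path $u,j,v$ with $c_{uj}=4$ and $c_{jv}=3$.
Its idle time is $3$.
It is a piece if the window of $j$ is $[3,9]$.
If the window is $[3,5]$, it is not a piece, but it splits at the anchor $(j,5)$ into pieces with idle times $1$ and $2$.
\end{example}

\begin{lemma} \label{lem:pieces}
Every feasible tour is a concatenation of pieces from $(0,0)$ to $(n+1,H)$, where consecutive pieces share their anchor.
\end{lemma}

\begin{proof}
Choose a schedule in which as many locations as possible are visited at an end of their windows.
These visits are our anchors, and they include $(0,0)$ and $(n+1,H)$.
Consider the path between two consecutive anchors.
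Its idle time $s$ is nonnegative, and its interior times are strictly inside their windows.

Fix $\delta\in[0,s]$, and move the interior times linearly toward the times of the vehicle that leaves with delay $\delta$ and never waits.
The travel time inequalities hold at both ends of this motion, and hence throughout.
If the final times violated a window, there would be a first moment at which an interior time reaches an end of its window.
At that moment we would have a schedule with more anchors, a contradiction.
\end{proof}

The idle times of the pieces sum to $H$ minus the travel time of the tour.
We can therefore maximize total idle time.

\subsection{The Model}

Let $\ell=\lceil\sqrt n\,\rceil$.
A piece is \emph{short} if it has at most $\ell$ interior customers, and \emph{long} otherwise.
There are only $n^{O(\ell)}$ possible short pieces, so each can be a transition.
A tour has at most $\ell$ long pieces, so their anchors can be guessed.

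\begin{definition}
A \emph{plan} is a list of at most $2\ell+1$ \emph{legs}.
Each leg is an ordered pair of anchors, marked short or long.
In some order, the legs must form a chain from $(0,0)$ to $(n+1,H)$ whose anchors have distinct locations.
\end{definition}

Every state other than the target stores a plan, the index of the current leg, and a set $U$ of unused customers.
A \emph{resting} state also stores an anchor $x$ and a \emph{credit} $P$, which is a lower bound on the idle time of the paths built so far.
A \emph{moving} state instead stores a location $i$, a value $\theta\in\Gamma_H$, and a time $t$.
The resource variables are $P$, with greater values preferred, and $t$, with smaller values preferred.
Variables that a state does not use are set to $0$.

Below, the current leg goes from $(u,\tau)$ to $(v,\tau')$.
To \emph{finish} it is to advance the index and rest at the first anchor of the next leg in the list, if there is one.
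All transitions have weight $0$.
\begin{itemize}
\item \textsf{Choose}.
In the target state, select a plan.
Let $U$ be the customers that occur in none of its anchors, and rest at the first anchor of the first leg with $P=0$.
\item \textsf{Jump}.
When resting in a short leg, select a short piece from $x$ to an anchor $x'$.
Its interior customers must be in $U$.
Either $x'=(v,\tau')$, or the location of $x'$ is a further customer in $U$.
Remove these customers from $U$, and add the idle time of the piece to $P$.
Finish the leg if $x'=(v,\tau')$, and rest at $x'$ otherwise.
\item \textsf{Open}.
When resting in a long leg, select $\theta\in\Gamma_H$.
Start moving with $i=u$ and $t=\tau+\max\{0,\theta-P\}$.
\item \textsf{Visit}.
When moving, select $j\in U$ with $t+c_{ij}\le b_j$.
Remove it from $U$, and replace $(i,t)$ by $(j,\max\{t+c_{ij},a_j\})$.
\item \textsf{Close}.
When moving with $t+c_{iv}\le\tau'$, set $P=\theta+\tau'-t-c_{iv}$ and finish the leg.
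\end{itemize}
A state is a base state if all legs are finished and $U=\emptyset$.
Its base cost is $H-P$.
We use resource dominance and the dual bound function $0$.

The purpose of \textsf{Open} is to merge two quantities into one.
It raises the credit to the round value $\theta$ and pays for this by leaving late.
Inside a long leg, the search then compares states by time alone.

\begin{lemma} \label{lem:correct}
Every solution of the model yields a feasible tour whose travel time is at most its cost.
If a feasible tour exists, the optimal cost of the model equals the optimal travel time.
Resource dominance is a valid dominance relation for the model.
\end{lemma}

\begin{proof}
We show that, in each resting state, $P$ is at most the total idle time of the paths built so far.
This holds after \textsf{Choose} and is preserved by \textsf{Jump}.
In a long leg opened with credit $P$, the time is always at least $\tau+\max\{0,\theta-P\}$ plus the travel time since $u$.
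If the completed leg has idle time $s$, the new credit is therefore at most $\theta-\max\{0,\theta-P\}+s\le P+s$.

At a base state, put the legs in chain order.
They form a tour that visits each customer once.
The anchor times, the times of the moving states, and the undelayed times in the short pieces form a schedule for it.
Its travel time is $H$ minus its idle time, which is at most $H-P$.

Conversely, decompose an optimal tour by Lemma~\ref{lem:pieces}.
Let the plan list the long pieces as long legs, in nondecreasing order of their idle times $s_1,s_2,\dots$.
After them, list the maximal runs of short pieces as short legs.
There are at most $2\ell+1$ legs.

Suppose that long leg $h$ is reached with $P=s_1+\dots+s_{h-1}$.
By Lemma~\ref{lem:round}, we can open it with $\delta=\theta-P\in[0,s_h]$.
By the definition of a piece, the vehicle meets all interior windows without waiting.
It arrives $s_h-\delta$ before $\tau'$, so the new credit is $\theta+s_h-\delta=P+s_h$.
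The short pieces also add their exact idle times.
The base cost is thus the optimal travel time.

Finally, consider two states that differ only in the resource variable.
Every transition applicable in the worse state is applicable in the better one, and their successors are ordered in the same way.
The base cost is nonincreasing in $P$.
Hence every solution from the worse state is a solution from the better one, at no greater cost.
\end{proof}

\begin{theorem} \label{thm:tsptw}
For every TSPTW instance with $n$ customers, the travel time objective, and nonnegative integer data encoded in binary, the model can be constructed and solved optimally by CABS in $O^*(2^{n+O(\sqrt n\log n)})$ time.
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{lem:correct} and the optimality of CABS for finite acyclic models with additive costs \cite{Kuroiwa2024}.
There are $n^{O(\sqrt n)}$ plans and $n^{O(\sqrt n)}\log H$ transitions.
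The non-resource variables have $N=2^{n+O(\sqrt n\log n)}\log H$ joint values.
After \textsf{Choose}, each transition uses a customer, opens a leg, or finishes a leg, so there are $O(n)$ layers.

All labels have weight $0$, and two states with equal non-resource variables are comparable.
Beam search therefore keeps at most $N$ states in a layer.
After $O(\log N)$ runs, the width is at least $N$, and no state is dropped for lack of width.

A run of this width can still fail to end CABS, because it stops at the first layer that contains an improving solution.
In that case it records the best solution in that layer.
While the best known cost is positive, the bound $0$ prunes nothing, so the next run builds the same layers and proceeds deeper.
If the best known cost is $0$, the next run ends at once.
Thus there are $O(n)$ further runs.
Each run expands $O(nN)$ states, which gives the time bound.
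\end{proof}

\section{The Limits of Remodeling} \label{sec:oblivious}

Example~\ref{ex:cvrp} and Theorem~\ref{thm:tsptw} both sort the parts of a solution by slack.
With two resources, the two sorted orders can conflict.
We show that other constructions cannot avoid this obstacle either, as long as their states ignore the travel times.

In CVRP \emph{with $r$ capacities}, the demands and the common vehicle capacity are vectors with $r$ entries, and each route must respect every entry.
We identify a solution with its set of arcs.

\begin{definition} \label{def:oblivious}
Fix the demands, the capacity, and the number of vehicles.
A finite acyclic DyPDL model is \emph{cost-oblivious} if it satisfies the following conditions.
\begin{itemize}
\item Its state transition graph does not depend on the travel times.
\item Each edge and each base state carries a fixed list of arcs, and its weight or base cost is their total travel time.
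\item The arcs along each solution of the model form a feasible solution, without repetition.
\item Its optimal cost is correct for all travel times with values in $\{1,2\}$.
\end{itemize}
The \emph{size} of the model is the number of edges of the graph.
\end{definition}

The CVRP model of Section~\ref{sec:background} and the model of Example~\ref{ex:cvrp} are cost-oblivious.
The definition also permits guessing, building several routes at once, and choosing arcs in any order.

\subsection{A General Lower Bound}

Our instances have $m\le4$ vehicles, an even number $n$ of items, and two \emph{markers} $s_J,e_J$ for each route $J\in\{1,\dots,m\}$.
The markers let us give route $J$ its own capacity $q_J^d$ for items in each dimension $d$.
Let $Q$ exceed all $q_J^d$.
In dimension $1$, the vehicle capacity is $21Q-1$, and the demands of $s_J$ and $e_J$ are $(10+J)Q+(Q-1-q_J^1)$ and $(10-J)Q$.
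In each other dimension, the capacity is $Q$, and these demands are $Q-q_J^d$ and $0$.

Each route contains exactly one $s_J$, since two do not fit together.
It then has room for at most one end marker $e_{J'}$, and only if $J'\ge J$.
Hence it contains $e_J$, and its remaining capacities are exactly $q_J^d$.

Route $J$ is given $n_J\ge1$ ordered slots, where $\sum_Jn_J=n$.
A \emph{placement} $\pi$ is one of the $n!$ assignments of the items to the slots, and $J_\pi$ is the set of items that it assigns to route $J$.
It defines routes that visit $s_J$, the items in slot order, and $e_J$.

We use several \emph{weight functions} from the items to $\{1,\dots,K\}$, and a set $\mathcal T$ of \emph{tracked pairs} $(w,J)$ of a weight function and a route.
For a target vector $\tau\in\{1,\dots,nK\}^{\mathcal T}$, let $\mathcal F_\tau$ be the set of placements with $w(J_\pi)=\tau_{w,J}$ for all tracked pairs.

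\begin{definition}
An instance \emph{enforces} $\tau$ if all placements in $\mathcal F_\tau$ are feasible and the following holds for all $\pi,\pi'\in\mathcal F_\tau$ and every item set $X$.
If both $(J_\pi\cap X)\cup(J_{\pi'}\setminus X)$ and $(J_{\pi'}\cap X)\cup(J_\pi\setminus X)$ fit in route $J$ for every $J$, then $w(J_\pi\cap X)=w(J_{\pi'}\cap X)$ for all tracked pairs.
\end{definition}

\begin{definition}
Let $F$ be a set of $n/2$ slots, and let $X$ be the set of items that $\pi$ puts in $F$.
The \emph{$F$-signature} of $\pi$ consists of $X$ and the values $w(J_\pi\cap X)$ and $w(J_\pi\setminus X)$ for all tracked pairs.
\end{definition}

We will show that a state halfway through a solution nearly determines a signature, unless its partial solution is broken into many paths.
For that case, we use a theorem of Raz and Spieker \cite{Raz1995}.
Call a pair of perfect matchings of $K_{f,f}$ \emph{Hamiltonian} if its union is a Hamiltonian cycle.
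Their theorem states that covering the Hamiltonian pairs by product sets that contain only Hamiltonian pairs requires $2^{\Omega(f\log\log f)}$ sets.

\begin{lemma} \label{lem:rs}
A product set of Hamiltonian pairs has at most $(f!)^2\,2^{-\Omega(f\log\log f)}$ elements.
\end{lemma}

\begin{proof}
Suppose that it has $\rho(f!)^2>0$ elements.
Relabeling the vertices on both sides acts transitively on the Hamiltonian pairs.
A random relabeling of the set therefore covers each of them with probability at least $\rho$.
By a union bound, $O(\rho^{-1}f\log f)$ relabelings cover them all, and the theorem of Raz and Spieker bounds $\rho$.
\end{proof}

\begin{lemma} \label{lem:general}
Let $t=|\mathcal T|$ be constant, and let $\log K=O(n)$.
Choose all item weights and two placements independently and uniformly.
Suppose that, uniformly over $F$, the placements have the same $F$-signature with probability $O(K^{-t-1})$, conditioned on putting the same item set in $F$.
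Then there are weights and a target $\tau$ such that every cost-oblivious model for an instance enforcing $\tau$ has size at least $2^{n-o(n)}K$.
\end{lemma}

\begin{proof}
Contract each path $e_{J-1},0,s_J$ into a \emph{separator}, with indices taken cyclically, and regard it as a member of route $J$.
Every feasible solution containing all arcs $(0,s_J)$ and $(e_J,0)$ becomes a Hamiltonian cycle on the items and separators.
A placement arranges them in $n+m$ cyclic positions.
A \emph{pattern} is a set of these positions that contains exactly $n/2$ slots, and its signature is that of those slots.
Let $\phi=n/\sqrt{\log\log n}$, and let $\mathcal P$ be the set of patterns with fewer than $\phi$ maximal runs of consecutive positions.
Then $|\mathcal P|=2^{o(n)}$.

\emph{Choice of the instance.}
Let $\lambda_F(\pi)$ be the fraction of placements with the same $F$-signature as $\pi$.
By assumption, the expectation of $\sum_{F\in\mathcal P}\lambda_F(\pi)$ is at most some
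\[
\bar\lambda=O\big(|\mathcal P|\,K^{-t-1}\big)\Big/\binom n{n/2}=2^{-n+o(n)}K^{-t-1}.
\]
Fix weights for which the expectation over $\pi$ is at most $\bar\lambda$.
Call $\pi$ \emph{typical} if its sum is at most $2\bar\lambda$.
At least half of the placements are typical.
We can therefore fix $\tau$ such that $\mathcal F_\tau$ has at least $n!/(2(nK)^t)$ typical members.

\emph{Middle nodes.}
Take a cost-oblivious model, and keep only the edges that lie on its solutions.
Turn base costs into edges, and subdivide edges so that each carries at most one arc.
Let the resulting graph have $N$ nodes.
Since $N$ exceeds the size by a factor of at most $O(n)$, it suffices to bound $N$.
We may assume $N\le2^nK$.

All feasible solutions have the same number of arcs.
Each is the unique optimum when its arcs have travel time $1$ and all others have travel time $2$.
Hence each $\pi\in\mathcal F_\tau$ has a path in the graph, and we fix one.
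Its \emph{middle node} is the first node at which exactly $n/2$ items have received their outgoing arcs.
This node splits the arcs of $\pi$ into a prefix and a suffix.

If $\pi$ and $\pi'$ share a middle node, the prefix of $\pi$ and the suffix of $\pi'$ form a feasible solution, which we call a \emph{hybrid}.
Each customer has one incoming and one outgoing arc in every solution.
Therefore the two prefixes have the same tails and the same heads among the customers.
In particular, the hybrid contains all arcs $(0,s_J)$ and $(e_J,0)$, so it is a Hamiltonian cycle.

In terms of the cycle, the node thus determines the set $X^+$ of tails and the set $X^-$ of heads of the prefix.
The prefix consists of $f=|X^+\setminus X^-|$ paths from $X^+\setminus X^-$ to $X^-\setminus X^+$, and the suffix consists of $f$ paths in the other direction.
We call these $2f$ endpoints the \emph{boundary}.

\emph{Case 1: nodes with $f\ge\phi$.}
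Each prefix and each suffix at the node induces a perfect matching between the two halves of the boundary.
Every combination is Hamiltonian, so Lemma~\ref{lem:rs} bounds the number of pairs of matchings.
A prefix is a bijection from $X^+$ to $X^-$.
By symmetry among the $f$ path ends, at most $|X^+|!/f!$ prefixes induce a given matching.
Likewise, at most $(n+m-|X^+|)!/f!$ suffixes do.
The node is therefore the middle node of at most $(n+m)!\,2^{-\Omega(f\log\log f)}=n!\,2^{-\omega(n)}$ placements.
Since $N$ and $(nK)^t$ are $2^{O(n)}$, all such nodes together account for at most half of the typical members of $\mathcal F_\tau$ when $n$ is large.

\emph{Case 2: nodes with $f<\phi$.}
Group the placements at the node by the pattern $F\in\mathcal P$ occupied by $X^+$ and by the route of each boundary vertex.
There are at most $|\mathcal P|\,m^{2\phi}=2^{o(n)}$ groups.
Let $\pi$ and $\pi'$ be in one group, and let $X$ be the set of items in $X^+$.

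Color each vertex of $X^+$ by its route in $\pi$, and each other vertex by its route in $\pi'$.
An arc of the hybrid that starts in $X^+$ is an arc of $\pi$, and it ends in $X^+$ or on the boundary, where the two placements agree.
Symmetrically, every other arc is an arc of $\pi'$ whose ends are colored as in $\pi'$.
Thus the color changes only on entering a separator, and route $J$ of the hybrid has the items $(J_\pi\cap X)\cup(J_{\pi'}\setminus X)$.
The same holds with $\pi$ and $\pi'$ exchanged.

Both hybrids are feasible, and the instance enforces $\tau$, so $\pi$ and $\pi'$ have the same $F$-signature.
A group with a typical member therefore has at most $2\bar\lambda\,n!$ members.
Combining the cases,
\[
N\cdot2^{o(n)}\cdot2\bar\lambda\,n!\ \ge\ \frac{n!}{4(nK)^t},
\]
which gives $N\ge2^{n-o(n)}K$.
\end{proof}

\subsection{Three Capacities}

We begin with the simpler case, where each route is tight in its own dimension.
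Given $F$, we call $F$ and its complement the two \emph{sides}.
The slots of one route on one side form a \emph{cell}.

\begin{theorem} \label{thm:cap3}
For every sufficiently large multiple $n$ of $6$, there is a CVRP instance with three capacities, $n+6$ customers, and $O(n)$-bit demands for which every cost-oblivious model has size at least $2.34^n$.
\end{theorem}

\begin{proof}
Use three routes with $n/3$ slots each, weight functions $w_1,w_2,w_3$, and the tracked pairs $(w_J,J)$.
The demands in dimension $J$ are given by $w_J$.
Route $J$ has capacity $\tau_{w_J,J}$ in dimension $J$ and capacity $nK$ in the others.
If $(J_\pi\cap X)\cup(J_{\pi'}\setminus X)$ fits, then $w_J(J_\pi\cap X)\le w_J(J_{\pi'}\cap X)$, and the other exchange gives the reverse inequality.
Thus the instance enforces $\tau$.

Let $K=\big\lfloor\binom{n/2}{n/6}^{1/2}\big\rfloor$, and condition on two random placements putting a given item set in $F$.
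The two sides are then independent.
On one side, the largest cell has between $n/6$ and $n/3$ slots.
Hence the placements divide that side's items among the routes identically with probability at most $\binom{n/2}{n/6}^{-1}\le K^{-2}$.
Otherwise they differ in at least two cells, whose independent weight functions give equal sums with probability at most $K^{-2}$.

The signatures therefore agree with probability at most $(2K^{-2})^2=4K^{-4}$.
Lemma~\ref{lem:general} applies with $t=3$.
It gives size at least $2^{n-o(n)}(27/4)^{n/12}$, and $2\,(27/4)^{1/12}>2.344$.
\end{proof}

\subsection{Two Capacities}

With two dimensions, we use two precisions in each.
Route $A$ is the tightest in the first dimension, and route $C$ is the tightest in the second.
Route $B$ is moderately tight in both, and a short route $D$ is loose in both.

\begin{theorem} \label{thm:cap2}
For every multiple $n$ of $10$, there is a CVRP instance with two capacities, $n+8$ customers, and $O(n)$-bit demands for which every cost-oblivious model has size at least $2^{1.0005n-o(n)}$.
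\end{theorem}

\begin{proof}
Routes $A$, $B$, and $C$ have $0.3n$ slots each, and $D$ has $0.1n$.
Let $K=\lfloor2^{n/2000}\rfloor$ and $Z=nK+1$.
We use four weight functions $u,u',v,v'$ and the six tracked pairs
\[
(u,A),\quad(u',A),\quad(u,B),\quad(v,B),\quad(v,C),\quad(v',C).
\]
The demands are $Zu+u'$ in the first dimension and $Zv+v'$ in the second.
The capacities for items are
\[
A:(Z\tau_{u,A}+\tau_{u',A},\ *),\qquad
B:(Z\tau_{u,B}+nK,\ Z\tau_{v,B}+nK),\qquad
C:(*,\ Z\tau_{v,C}+\tau_{v',C}),\qquad
D:(*,*),
\]
where $*$ is the total item demand in that dimension.

As in Theorem~\ref{thm:cap3}, two feasible exchanges force $A_\pi\cap X$ and $A_{\pi'}\cap X$ to have the same first demand.
Sums of $u'$ are less than $Z$, so the two sets agree in both $u$ and $u'$.
Route $C$ is symmetric.
A set fits in route $B$ iff its sums of $u$ and $v$ are at most $\tau_{u,B}$ and $\tau_{v,B}$, so the exchange argument applies to these two sums.
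Thus the instance enforces $\tau$.

Now condition on random placements $\pi$ and $\pi'$ putting a given item set in $F$.
Denote the cells on side $\sigma\in\{1,2\}$ by $A_\sigma,B_\sigma,C_\sigma,D_\sigma$.
Call a set of slots \emph{large} if it has at least $0.04n$ elements, and \emph{small} otherwise.
Let $E$ be the following event: for any two large unions of cells on the same side, some item is put in the first by $\pi$ and in the second by $\pi'$.
There are at most $512$ such pairs, and each fails with probability at most $(1-0.08)^{0.04n}\le e^{-0.0032n}\le K^{-7}$.

Equality of the signatures is a system of linear equations in the item weights, with one equation for each tracked pair and side.
We show that its rank is at least $7$ under $E$.
Let $a$, $b$, and $c$ be the numbers of large cells of $A$, $B$, and $C$.
Equations on different sides or for different weight functions have disjoint variables, so their ranks add.
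\begin{itemize}
\item A cell has at most $0.3n$ slots, so the rest of its side is large.
Under $E$, the equation of a large cell is therefore nonzero.
Thus $u'$ contributes rank at least $a$, and $v'$ contributes at least $c$.
\item Consider $u$ on a side where $C_\sigma\cup D_\sigma$ is large.
For each large cell among $A_\sigma$ and $B_\sigma$, some item is put there by $\pi$ and in $C_\sigma\cup D_\sigma$ by $\pi'$.
This item occurs in the equation of that cell and not in the other equation.
The equations of the large cells are therefore independent.
If $C_\sigma\cup D_\sigma$ is small, they are still nonzero, and we lose at most one from the rank.
\item The same holds for $v$, with the cells $B_\sigma,C_\sigma$ and the set $A_\sigma\cup D_\sigma$.
\end{itemize}
At most one of the four sets $C_\sigma\cup D_\sigma$ and $A_\sigma\cup D_\sigma$ is small.
Indeed, two on the same side would give $|B_\sigma|>0.42n$, and two on different sides would give $D$ fewer than $0.08n$ slots.
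The rank is thus at least $2(a+b+c)-1$.

Each of $a$, $b$, and $c$ is at least $1$.
If all were $1$, two of the three large cells would lie on the same side and have more than $0.52n$ slots together.
Hence $a+b+c\ge4$, and the rank is at least $7$.

Independent uniform weights satisfy such a system with probability at most $K^{-7}$.
The signatures therefore agree with probability at most $513K^{-7}$, and Lemma~\ref{lem:general} applies with $t=6$.
\end{proof}

\section{Conclusion and Future Work} \label{sec:conclusion}

We determined the worst-case effect of state dominance in the DIDP models for TSPTW and CVRP with binary-encoded numbers.
The base is $3$ with the declared resource variables and $2\sqrt2$ with the best dominance relation.
For TSPTW, building the tour in order of idle time gives base $2$ with an unchanged solver.
For cost-oblivious models of CVRP, base $2$ is possible with one capacity and impossible with two.

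Several questions remain.
Our hard instances are asymmetric, and we do not know whether Theorems~\ref{thm:three} and~\ref{thm:any} hold for symmetric or Euclidean travel times.
The new TSPTW model has an overhead of $2^{O(\sqrt n\log n)}$, and we make no claim about its practical performance.
Removing that overhead would require avoiding the explicit plan.
Finally, we have not optimized the constant in Theorem~\ref{thm:cap2}, and it is open whether a bound above base $2$ for two capacities also holds for the number of expansions when an arbitrary cost-oblivious model is combined with a cost-independent dominance relation.

\end{document}
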